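# Small Coverage Gaps Force Large Memory In Hybrid RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid reinforcement learning (RL) can handle offline data of limited coverage by keeping the dataset in the replay buffer of an optimistic algorithm (Tan and Xu, 2024). One would prefer to pretrain a model, delete the data, and fine-tune. Under Bellman completeness and full coverage this is harmless, since one value function is a sufficient summary. We show that it can fail once $O(\log C)$ state-action pairs are uncovered, where $C$ is the all-policy concentrability of the remaining pairs.

In our MDPs, replaying $\tilde O(C)$ offline trajectories leaves only $\mathrm{polylog}(C)$ online episodes to be collected. Yet every learner that stores $o(\sqrt C)$ bits needs a number of episodes superpolynomial in $C$, even after pretraining on infinite data and with access to fresh offline trajectories. More precisely, the product of checkpoint size and working memory must be $\Omega(C)$. Conversely, a gap of $k$ pairs can always be handled by storing $2^{O(k\log k)}$ value functions. The storage required by hybrid RL thus grows exponentially with the gap until it is polynomial in the size of the dataset. The proof rests on a new memory-sample lower bound that withstands arbitrary preprocessing.

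## 1 Introduction

An agent can carry offline data into online learning in two ways. It can keep the data and replay it, or it can compress the data into a model and continue from that checkpoint. The guarantees of hybrid RL mostly take the first route (Song et al., 2023; Wagenmaker and Pacchiano, 2023; Li et al., 2023; Huang et al., 2025). In particular, Tan and Xu (2024) analyze DISC-GOLF, which adds the offline dataset to the buffer of GOLF (Jin et al., 2021; Xie et al., 2023). They show that it pays for exploration only on the part of the state-action space that the data misses.

The second route is much cheaper, and it can work well empirically (Zhou et al., 2024; Islam et al., 2026). With full coverage it loses nothing. With limited coverage, however, the agent must decide what to forget before it knows what the uncovered part contains. *Can a learner whose storage scales with the size of its model, rather than the size of its data, still fill a gap in coverage efficiently?*

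Existing lower bounds do not settle this. Li and Zhang (2026) show that a pretrained Q-function may give no advantage over learning from scratch. They allow one particular kind of summary, and their problems remain learnable in polynomially many episodes. Exponential memory-sample lower bounds are known for parity and related problems (Raz, 2016, 2017; Garg et al., 2018). For noisy parity, the memory threshold grows with the inverse signal strength (Garg et al., 2021), and its optimal order was recently determined (arXiv:2612.49123). Pretraining makes these problems trivial, because the pretrainer can find the hidden parameter and write it down.

**Our Contributions.** We answer the question in the negative. Theorem 1 constructs MDPs with two actions and a small Bellman-complete class, in which the data covers every policy outside a logarithmic number of state-action pairs. Any learner with a $B$-bit checkpoint and $M$ bits of working memory fails for a stretched-exponential number of episodes, although the concentrability is only $O(BM)$. Pretraining is unrestricted, the partition is known, and the target accuracy is a constant.

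We complement this with an upper bound for small gaps. Together, the two results locate the required storage between $\min\{\sqrt C,2^{\Omega(k)}\}$ and $\min\{C,2^{O(k\log k)}\}$, up to polynomial factors in the other parameters. When the offline distribution cannot be resampled, we also show that a constant fraction of the information in the dataset may have to be kept, even with unlimited working memory.

## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Inner products of binary vectors are over $\mathbb F_2$.

**Episodic MDPs.** An MDP has horizon $H$, a fixed initial state $s_1$, transitions $P_h$ and deterministic nonnegative rewards $R_h$, with total reward at most $1$. Let $\mathcal X=\mathcal S\times\mathcal A\times[H]$, whose elements we call pairs. A policy $\pi$ has occupancy measures $d_h^\pi$ and value $V^\pi$. The optimal value functions are $Q^\star$ and $V^\star$.

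**Function Approximation.** The learner knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions. Set $f_{H+1}=0$ and
$$\mathcal T_hf_{h+1}(s,a)=R_h(s,a)+\mathbb E_{s'\sim P_h(\cdot\mid s,a)}\max_{a'}f_{h+1}(s',a').$$
The Bellman error is $\delta^f_h=f_h-\mathcal T_hf_{h+1}$, and $\pi_f$ is the greedy policy.

**Assumption 1 (Bellman Completeness).** $\mathcal T_hf_{h+1}\in\mathcal F_h$ for every $f\in\mathcal F$ and $h\in[H]$.

**Hybrid RL.** Offline trajectories are drawn independently from a behavior policy $\pi_{\rm off}$ with occupancy measures $\mu_h$. We write $N_{\rm off}$ and $N_{\rm on}$ for the numbers of offline and online episodes.

**Definition 1.** A *$(B,M)$-learner* has two phases.

1. *Pretraining.* An arbitrary procedure receives the exact law of an offline trajectory and outputs a $B$-bit checkpoint.
2. *Fine-tuning.* In each round, the learner either plays an online episode or draws a fresh offline trajectory. It may read the checkpoint at any time. It carries $M$ writable bits, initially zero, from one round to the next.

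Computation and memory within a round are unlimited. A clock and a random tape shared by both phases are free.

The definition places no restriction on what is stored. Networks, ensembles, world models and buffers with any eviction rule are all allowed, and each is charged by its size in bits.

## 3 Measures of Complexity

**Offline and Online Complexity Measures.** For a partition $\mathcal X=\mathcal X_{\rm off}\cup\mathcal X_{\rm on}$, Tan and Xu (2024) use
$$c_{\rm off}=\sup_{h,f,\pi}\frac{\mathbb E_{d_h^\pi}[(\delta_h^f)^2\mathbb 1_{\mathcal X_{\rm off}}]}{\mathbb E_{\mu_h}[(\delta_h^f)^2\mathbb 1_{\mathcal X_{\rm off}}]},\qquad 
c_{\rm on}=\sup_{h,(f^t),(\pi^t)}\sum_{t=1}^{N_{\rm on}}\frac{\mathbb E_{d_h^{\pi^t}}[\delta_h^{f^t}\mathbb 1_{\mathcal X_{\rm on}}]^2}{H^2\vee\sum_{i<t}\mathbb E_{d_h^{\pi^i}}[(\delta_h^{f^t})^2\mathbb 1_{\mathcal X_{\rm on}}]},$$
with $0/0=0$. Their Theorem 1 states that under Assumption 1, with probability $1-\delta$, the regret of DISC-GOLF is
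$$O\Big(H^2N_{\rm on}\sqrt{\beta c_{\rm off}/N_{\rm off}}+H^2\sqrt{\beta c_{\rm on}N_{\rm on}}\Big),\qquad \beta=O\Big(\log\tfrac{(N_{\rm off}+N_{\rm on})H|\mathcal F|}{\delta}\Big).\tag{1}$$

**The Size of the Gap.** Our main lower bound holds under a more favorable condition than bounded $c_{\rm off}$ and $c_{\rm on}$.

**Definition 2.** An instance is *$(C,k)$-covered* if there is a partition, known to the learner, such that $|\mathcal X_{\rm on}|\le k$ and $d^\pi_h(s,a)\le C\mu_h(s,a)$ for every policy $\pi$ and every $(s,a,h)\in\mathcal X_{\rm off}$.

Such an instance has $c_{\rm off}\le C$ and $c_{\rm on}\le 2k(k+1)\ln(1+N_{\rm on})$ (Lemma 5). By (1), the number of online episodes that DISC-GOLF needs depends only logarithmically on $C$. Its storage grows linearly with $C$.

## 4 Online Finetuning From a Checkpoint

**Main Result.**

**Theorem 1.** *For all integers $B,M\ge1$ there is a power of two $C=O(BM)$ with the following property. For every integer $\lambda\ge\log C$, there is a finite family of MDPs with two actions, horizon $H=\log C$, states described by $O(H\lambda^2)$ bits, and a common behavior policy and class $\mathcal F$, such that:*

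1. *Every member satisfies Assumption 1, has optimal value $1$, and is $(C,\,12\log(32B))$-covered. Moreover, $\log|\mathcal F|\le 9H^2\lambda^2$.*
2. *On every member, DISC-GOLF reaches average regret $0.01$ with probability $0.99$, using $C\cdot\mathrm{poly}(\lambda)$ offline trajectories and $\mathrm{poly}(\lambda)$ online episodes.*
3. *On a uniformly random member, every $(B,M)$-learner has expected return at most $15/16$ in each of its first $2^\lambda$ rounds.*

The proof is in Appendix A. Part 3 gives expected regret at least $N_{\rm on}/16$ over the first $N_{\rm on}\le2^\lambda$ episodes of online play. It also applies to an output policy, since that policy could be played in the next round.

For example, take $B=M$ and $\lambda=\log^2C$. The gap, the description of a value function and the online cost of DISC-GOLF are all polylogarithmic in $C$. A learner with storage of order $\sqrt C$ nevertheless needs $C^{\log C}$ rounds. Taking $\lambda=\lceil C^{0.01}\rceil$ for large $C$ raises this to $2^{C^{0.01}}$.

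Both ends of the tradeoff $BM\gtrsim C$ are tight up to $\mathrm{poly}(\lambda)$ factors. DISC-GOLF can hold the dataset in its checkpoint and use little working memory. It can also skip pretraining and hold a freshly drawn dataset in working memory.

**The Construction.** Let $J$ be the least power of two with $J\ge\max\{32,8B\}$, and $K$ the least power of two with $K\ge2^{16}M$. Set
$$C=16JK,\qquad H=\log C\ge25,\qquad T=2^\lambda\ge C,\qquad n=8H\lambda^2,\qquad L=6\log J.$$
Fix the following two objects, which exist by Lemma 4:

- words $\mathsf{code}(1),\dots,\mathsf{code}(J)\in\{0,1\}^L$, any two of which differ in at least $L/4$ positions;
- an indexed family $\mathcal K$ of $C^\lambda$ *masks* $\kappa:\mathbb F_2^n\to[K]$ such that, for $i\le\lambda$, distinct $\xi_1,\dots,\xi_i$ and arbitrary $b_1,\dots,b_i$,
$$\Pr_{\kappa\sim{\rm Unif}(\mathcal K)}[\kappa(\xi_1)=b_1,\dots,\kappa(\xi_i)=b_i]\le2K^{-i}.\tag{2}$$

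An MDP in the family is specified by $J$ *keys* $\theta_j=(\kappa_j,z_j)\in\Theta:=\mathcal K\times\mathbb F_2^n$ and a *target* $r\in[J]$. Rewards are zero unless stated otherwise.

- **Step 1.** Either action leads to a uniformly random, observed context $\xi\in\mathbb F_2^n$.
- **Steps $2,\dots,H-2$.** The agent types a triple $(j,b,g)\in[J]\times[K]\times\{0,1\}$, one bit per step. The state consists of $\xi$ and the bits typed so far. After the last bit, a sign $y\in\{\pm1\}$ is drawn with
$$\mathbb E[y]=\mathbb 1\{b=\kappa_j(\xi)\}\,(-1)^{g+\langle\xi,z_j\rangle}.\tag{3}$$
The agent enters *room $j$* if $y=1$, and the *lobby* otherwise.
- **Step $H-1$.** Both actions in the lobby, and action $0$ in a room, pay $3/4$ and lead to a state with no reward. Action $1$ in room $j$ leads to the *probe* $(i,\mathsf{code}(j)_i)$, with $i$ uniform in $[L]$.
- **Step $H$.** Action $1$ at the probe $(i,x)$ pays $\mathbb 1\{x=\mathsf{code}(r)_i\}$.

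The behavior policy plays action $0$ at probes and is uniform elsewhere. The gap $\mathcal X_{\rm on}$ consists of action $1$ at the $2L$ probes.

Room $r$ is worth $1$, while the lobby and every other room are worth $3/4$. The key $\theta_r$ opens room $r$ with certainty, and guessing opens it half of the time. The offline data determines the keys but says nothing about $r$. A few online episodes reveal $r$, but by then the pretrainer has had to discard most of the keys. The work of the proof is to show that a discarded key cannot be relearned with small memory, whatever was saved in its place.

## 5 Case Studies

The proofs for this section are in Appendix C.

### 5.1 Small Gaps.

The gap in Theorem 1 has size $O(\log B)$. This is the smallest possible, up to a logarithmic factor in the gap size, because a pretrainer can prepare for every set of values that the gap might take. The idea of gridding boundary values comes from policy caches for weakly coupled MDPs (Parr, 1998; Hauskrecht et al., 1998).

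**Proposition 1.** *Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=(13k/\varepsilon)^k$, with $\Lambda=1$ when $k=0$. There is a learner with*
$$B=O(\Lambda\log|\mathcal F|),\qquad M=O\big(\log(2\Lambda/\varepsilon\delta)\big)$$
*that returns an $\varepsilon$-optimal policy with probability $1-\delta$ on every $(C,k)$-covered instance satisfying Assumption 1. It pretrains on $\tilde O(CH^2(k+1)^2\log(|\mathcal F|/\delta)/\varepsilon^2)$ trajectories and plays $O(\Lambda\log(2\Lambda/\delta)/\varepsilon^2)$ online episodes. When $k=0$ it needs no online episodes.*

**Corollary 1.** *Consider reaching expected suboptimality $1/32$ on all $(C,k)$-covered instances satisfying Assumption 1. Let $\ell$ be the description length of a trajectory. Call a learner efficient if it uses $\mathrm{poly}(C,k,H,\ell,\log|\mathcal F|)$ rounds.*

1. *There is an efficient learner with $B+M\le\min\{C,2^{O(k\log(k+1))}\}\cdot\mathrm{poly}(k,H,\ell,\log|\mathcal F|,\log C)$.*
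2. *For a universal $c>0$, no learner with $1\le B+M\le c\min\{\sqrt C,2^{k/12}\}$ can guarantee success in fewer than $2^\lambda$ rounds. This holds for every integer $\lambda\ge\log C$, on instances with $H,\ell,\log|\mathcal F|\le\mathrm{poly}(\lambda)$.*

### 5.2 Data That Cannot Be Resampled.

In Theorem 1, a learner with large working memory can collect the offline data again. This may be impossible when the behavior policy is unknown and coverage is measured by $c_{\rm off}$ rather than by density ratios.

**Proposition 2.** *Let $J\ge32$ be a power of two and $m\ge\max\{8,\log J\}$ an integer. There is a family of instances with $H=3$ and $J2^m$ initial actions, satisfying Assumption 1, with*
$$c_{\rm off}\le2J,\qquad|\mathcal X_{\rm on}|=12\log J,\qquad\log|\mathcal F|\le4m,\qquad V^\star_1(s_1)=1.$$
*On a uniformly random member, every $(\lfloor Jm/16\rfloor,\infty)$-learner that draws no fresh offline data has expected return at most $7/8$ in each of its first $2^{m/2-4}$ episodes.*

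Here the checkpoint needs $\Omega(c_{\rm off}\log|\mathcal F|)$ bits. This is optimal up to a constant on this family, where $Jm$ bits describe the entire offline distribution.

## 6 A Recipe for General Learners

Theorem 1 reduces to the following *key game*, with the parameters of Section 4. The keys $\theta=(\theta_1,\dots,\theta_J)$ are drawn from a prior $\nu$. A deterministic player has at most $2^M$ memory states and starts from a fixed state $W_0$. Round $s\in[T]$ proceeds as follows.

1. The player sees a fresh uniform $\xi_s\in\mathbb F_2^n$.
2. It chooses $(j_s,b_s,g_s)$ as a function of $(s,W_{s-1},\xi_s)$.
3. It receives $y_s$ drawn according to (3).
4. It computes $W_s$ from $(s,W_{s-1},\xi_s,y_s)$.

Conditioning on a checkpoint makes the keys dependent. For instance, the checkpoint might contain $z_1+\dots+z_J$, so that each $z_j$ is determined by the others. We therefore cannot reveal all keys but one and apply a bound for a single learning problem. The next result needs only a condition on marginals.

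**Proposition 3.** *Suppose that there is a set $\mathcal J\subseteq[J]$ such that:*

1. *the keys outside $\mathcal J$ are constant under $\nu$;*
2. *$\nu(\theta_{\mathcal I}=\vartheta)\le(2/|\Theta|)^{|\mathcal I|}$ for every $\mathcal I\subseteq\mathcal J$ and $\vartheta\in\Theta^{\mathcal I}$.*

*Then $|\mathbb E[y_t\mathbb 1\{j_t=r\}]|\le6/T$ for every player, every $r\in\mathcal J$ and every $t\le T$.*

Informally, a memory state can single out only about $M$ past rounds. The remaining rounds average out, as long as no $z_j$ has become predictable. A round that is singled out matters only if the player matched the mask in it, which happens about once in $K\gg M$ tries.

Appendix B makes this precise. We stop the analysis when a parameter becomes too likely, as Raz (2017) and Garg et al. (2018) do. The new ingredient is the comparison in Lemma 3, which handles all keys at once under a dependent prior.

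## 7 Conclusion and Discussion

The size of a coverage gap affects samples and storage very differently. With replay, a gap of $k$ pairs costs $\mathrm{poly}(k)$ online episodes. The storage needed to fill it efficiently is exponential in $k$, until it is polynomially related to the size of the dataset. Consequently, no pretrain-and-discard method with storage polynomial in the model size, the horizon and the gap size can match the guarantee of DISC-GOLF in general.

**Limitations and Future Work.** For large gaps, we place the total storage between $\sqrt C$ and $C$ but do not determine the exponent. The episode lower bound is $\exp(\Omega(\sqrt{\log|\mathcal F|}/H))$, which falls short of $|\mathcal F|^{\Omega(1)}$. Proposition 1 assumes a known partition and uses online episodes exponential in $k$. Finally, the lower bounds are worst-case, and it would be useful to identify structure under which small checkpoints suffice.

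## Appendix A Proof of Theorem 1

**Coverage.** We have $J\le32B$ and $K\le2^{17}M$, so $C=O(BM)$ and $|\mathcal X_{\rm on}|=2L\le12\log(32B)$. Consider a partial trajectory that ends at a pair in $\mathcal X_{\rm off}$. Each of its actions has probability at least $1/2$ under $\pi_{\rm off}$. Hence $d_h^\pi\le2^H\mu_h=C\mu_h$ on $\mathcal X_{\rm off}$ for every $\pi$.

**Completeness.** Action $1$ in room $j$ has optimal value equal to the fraction of positions where $\mathsf{code}(j)$ and $\mathsf{code}(r)$ agree. This is $1$ for $j=r$ and at most $3/4$ otherwise. Therefore
$$V^\star_{H-1}(s)=\tfrac34+\tfrac14\mathbb 1\{s=\text{room }r\}.\tag{4}$$
Typing $(r,\kappa_r(\xi),\langle\xi,z_r\rangle)$ attains value $1$.

By (4), $Q^\star$ depends on the MDP only through $(r,\theta_r)$. Denote it by $Q^{r,\theta_r}$, and set
$$\mathcal F_h=\{Q_h^{j,\vartheta}:j\in[J],\ \vartheta\in\Theta\}.$$
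Then $\log|\mathcal F|\le H(\log J+H\lambda+n)\le9H^2\lambda^2$.

The last reward function lies in $\mathcal F_H$. For $h\notin\{H-2,H\}$, the operator $\mathcal T_h$ is the same in every member of the family, so $\mathcal T_hQ^{j,\vartheta}_{h+1}=Q_h^{j,\vartheta}$. In the MDP with keys $\theta$, equation (4) gives $\mathcal T_{H-2}Q^{j,\vartheta}_{H-1}=Q_{H-2}^{j,\theta_j}$. This proves part 1. Part 2 follows from (1) and Lemma 5, because $H$ and $|\mathcal X_{\rm on}|$ are $O(\lambda)$.

**Reduction to the key game.** Draw $\theta$ and $r$ independently and uniformly. Treat a fresh offline trajectory as an episode in which the learner plays the known policy $\pi_{\rm off}$. By (4), the expected return in round $t$ is at most
$$\tfrac34+\tfrac14\Pr(j_t=r,\ y_t=1)\le\tfrac78+\tfrac18\mathbb E[y_t\mathbb 1\{j_t=r\}].$$
It suffices to show that the last expectation is at most $1/2$.

Condition on the learner's random tape, the coins of $\pi_{\rm off}$, and the probe positions for all rounds. These are independent of $\theta$, $r$, the contexts and the randomness in (3). The offline law does not depend on $r$, so the checkpoint is now a function of $\theta$. It splits $\Theta^J$ into at most $2^B$ classes. Once the class and $r$ are given, the learner is a deterministic player of the key game.

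**Restoring density.** We refine each class by the standard partition of Göös et al. (2017), which is closely related to presampling (Unruh, 2007; Coretti et al., 2018). Let $X$ be the part of the class not yet assigned. While $|X|\ge2^{-B-4}|\Theta|^J$, choose a maximal set $\mathcal I_0\subseteq[J]$, possibly empty, for which some $\vartheta_0$ satisfies
$$\Pr_{\theta\sim{\rm Unif}(X)}(\theta_{\mathcal I_0}=\vartheta_0)\ge(2/|\Theta|)^{|\mathcal I_0|}.$$
Remove the piece $X'=\{\theta\in X:\theta_{\mathcal I_0}=\vartheta_0\}$ from $X$ and repeat.

By maximality, ${\rm Unif}(X')$ satisfies the conditions of Proposition 3 with $\mathcal J=[J]\setminus\mathcal I_0$. Moreover,
$$|\Theta|^{J-|\mathcal I_0|}\ge|X'|\ge(2/|\Theta|)^{|\mathcal I_0|}\,2^{-B-4}|\Theta|^J,$$
so $|\mathcal I_0|\le B+4\le J/4$.

The unassigned keys have total probability at most $1/16$. Since $r$ is independent of $\theta$, it falls in $\mathcal I_0$ with probability at most $1/4$. In all remaining cases we apply Proposition 3 conditionally on the piece and on $r$. This gives
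$$\mathbb E[y_t\mathbb 1\{j_t=r\}]\le\tfrac1{16}+\tfrac14+\tfrac6T\le\tfrac12.\qquad\blacksquare$$

## Appendix B Proof of Proposition 3

Let $\mathbb P$ be the joint law of $\theta$ and the run. Define $\mathbb P_0$ in the same way, except that $y_s$ is a fair sign whenever $j_s\in\mathcal J$. Under $\mathbb P_0$ the run is independent of $\theta$. Given $W_s$, its later rounds are also independent of its first $s$ rounds.

Call round $s$ a *hit* if $j_s\in\mathcal J$ and $b_s=\kappa_{j_s}(\xi_s)$. On $\theta$ and the first $t$ rounds,
$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_{s\le t}(1+\Delta_s),\qquad\Delta_s=y_s\,\mathbb 1\{s\text{ is a hit}\}\,(-1)^{g_s+\langle\xi_s,z_{j_s}\rangle}.$$

### B.1 Few Hits Are Remembered

For a time $t$ and a memory state $v$, let $q_s^{t,v}(w)=\mathbb P_0(W_t=v\mid W_s=w)$. Conditional quantities of this kind are defined for every $w$ by starting the chain from $w$. Say that round $s\le t$ is *remembered by $(t,v)$* if
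$$q_s^{t,v}(W_s)>T^2\,q_{s-1}^{t,v}(W_{s-1}).$$
For fixed $(t,v)$, this event depends only on $W_{s-1}$ and $W_s$. Let $Z_{s,t}$ be the number of hits in $(s,t]$ that are remembered by $(t,W_t)$.

**Lemma 1.** *$\mathbb E_0\binom{Z_{s,t}}{\lambda}\le T^{-9}$ for all $0\le s<t\le T$.*

*Proof.* Fix $v$. The sequence $q_i^{t,v}(W_i)$ is a nonnegative $\mathbb P_0$-martingale. By Markov's inequality, each round is remembered by $(t,v)$ with conditional probability at most $T^{-2}$.

Put $N=M+\lambda+10$. A union bound over $v$ and over sets of $N$ rounds shows that $(t,W_t)$ remembers $N$ or more rounds with probability at most $2^MT^NT^{-2N}\le T^{-\lambda-10}$. Two contexts coincide with probability at most $T^22^{-n}\le T^{-\lambda-10}$. Since $\binom{Z_{s,t}}\lambda\le T^\lambda$, these two events contribute at most $2T^{-10}$.

Now condition on a run outside both events, so that $\theta$ still has law $\nu$. Take any $\lambda$ rounds whose indices $j_i$ lie in $\mathcal J$, and group them by index. With independent uniform keys, (2) bounds the probability that all are hits by $(2/K)^\lambda$. At most $\lambda$ keys are involved, so passing to $\nu$ costs a further factor of at most $2^\lambda$. Since $N\le3M\lambda$ and $K\ge2^{16}M$, the conditional expectation is at most
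$$\binom N\lambda\Big(\frac4K\Big)^\lambda\le\Big(\frac{4eN}{\lambda K}\Big)^\lambda\le2^{-10\lambda}=T^{-10}.$$
The total is at most $3T^{-10}\le T^{-9}$. ∎

### B.2 Truncation

Call $(w,\theta)$ *bad at time $s$* if at least one of the following holds:

- **(a)** For some $j\in\mathcal J$, the value that $z_j$ takes in $\theta$ has probability greater than $2^{-n/2}$ under $\mathbb P(\cdot\mid W_s=w)$. This condition is declared false if $\mathbb P(W_s=w)=0$.
- **(b)** $\displaystyle\sum_{s<t\le T}\mathbb E_0\Big[\binom{Z_{s,t}}\lambda\,\Big|\,W_s=w,\ \theta\Big]>T^{-4}$.

For given $w$ and $j$, at most $2^{n/2}$ values of $z_j$ satisfy (a), and each has $\nu$-probability at most $2^{1-n}$. Under $\mathbb P_0$ the keys are independent of $W_s$, so (a) has probability at most $J2^{1-n/2}\le T^{-4}$. Lemma 1 and Markov's inequality give the same bound for (b). Thus
$$\mathbb P_0\big((W_s,\theta)\text{ is bad at time }s\big)\le2T^{-4}.\tag{5}$$
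Let $A_s$ be the event that $(W_i,\theta)$ is not bad at time $i$ for any $0\le i\le s$.

**Lemma 2.** *Let $j\in\mathcal J$, and suppose that $0\le\varphi(z)\le\mathbb P(A_s,\,W_s=w,\,z_j=z)$ for all $z$. Then, for uniform $\xi$,*
$$\mathbb E_\xi\Big|\sum_z\varphi(z)(-1)^{\langle\xi,z\rangle}\Big|\le2^{-n/4}\,\mathbb P(W_s=w).$$

*Proof.* By Cauchy–Schwarz and Parseval's identity, the left side is at most $(\sum_z\varphi(z)^2)^{1/2}$. Condition (a) fails on $A_s$, so $\max_z\varphi(z)\le2^{-n/2}\mathbb P(W_s=w)$. Also $\sum_z\varphi(z)\le\mathbb P(W_s=w)$. ∎

### B.3 Comparing the Two Laws

**Lemma 3.** *For every $t\in[T]$ and every set $E$ of pairs $(v,\theta)$,*
$$\mathbb P\big(A_{t-1},\,(W_t,\theta)\in E\big)\le T^2\,\mathbb P_0\big((W_t,\theta)\in E\big)+3T^{-2}.$$

*Proof.* The *pattern* of a run is the set $U$ of its last $\min\{\lambda,Z_{0,t}\}$ hits remembered by $(t,W_t)$, with each $i\in U$ labeled by $j_i$. There are at most $(TJ+1)^\lambda\le T^{3\lambda}$ patterns. Put $\sigma=0$ if $|U|<\lambda$, and $\sigma=\min U-1$ if $|U|=\lambda$. In both cases the remembered hits in $(\sigma,t]$ are exactly the rounds in $U$.

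Fix a pattern and a state $v$. In what follows, "remembered" refers to $(t,v)$. Say that a round $i\in U$ *conforms* if it is a remembered hit with the prescribed label. Say that a round $i\in(\sigma,t]\setminus U$ *conforms* if it is not a remembered hit. For $\sigma\le s\le t$ define
$$X_s=\mathbb 1_{A_{\min\{s,t-1\}}}\;\mathbb 1\{(v,\theta)\in E\}\;\mathbb 1\{\text{all rounds in }(\sigma,s]\text{ conform}\}\prod_{i\le s}(1+\Delta_i),$$
$$G_s(w,\theta)=\mathbb P_0\big(W_t=v,\text{ all rounds in }U\cap(s,t]\text{ conform}\mid W_s=w,\ \theta\big),$$
$$\Phi_s=2^{|U\cap(s,t]|}\;\mathbb E_0[X_s\,G_s(W_s,\theta)].$$
The variable $X_s$ is nonnegative and is determined by $\theta$ and the first $s$ rounds. We have $G_s(w,\theta)\le q_s^{t,v}(w)$. Also, $G_s$ depends on $\theta$ only through the masks of the at most $\lambda$ labels.

The probability in the lemma is at most the sum of $\Phi_t$ over patterns and $v$. We compare $\Phi_t$ with $\Phi_\sigma$ one round at a time.

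*Rounds in $U$.* Here $X_s\le2X_{s-1}\mathbb 1\{s\text{ conforms}\}$. The Markov property gives $\Phi_s\le\Phi_{s-1}$.

*Rounds outside $U$.* A remembered round that conforms is not a hit, and so has $\Delta_s=0$. Hence
$$X_s\le X_{s-1}\big(1+\Delta_s\mathbb 1\{s\text{ is not remembered}\}\big).$$
It follows that $\Phi_s\le\Phi_{s-1}+2^\lambda|e_{s,v}|$, where
$$e_{s,v}=\mathbb E_0\big[X_{s-1}\,\Delta_s\,\mathbb 1\{s\text{ is not remembered}\}\,G_s(W_s,\theta)\big].$$

Split $e_{s,v}$ according to three things: the state $W_{s-1}=w$, the index $j_s=j\in\mathcal J$, and the values of the masks of $j$ and of the labels. For each $w$ this gives at most $J|\mathcal K|^{\lambda+1}$ terms. Each term has the form
$$\mathbb E_0\Big[\Gamma(\xi_s,y_s)\sum_z\varphi(z)(-1)^{\langle\xi_s,z\rangle}\,\Big|\,W_{s-1}=w\Big],$$
where
$$\varphi(z)=\mathbb E_0\big[X_{s-1}\mathbb 1\{W_{s-1}=w,\ z_j=z,\text{ the masks take the given values}\}\big],$$
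$$\Gamma=y_s(-1)^{g_s}\,\mathbb 1\{j_s=j,\ b_s=\kappa_j(\xi_s),\ s\text{ is not remembered}\}\,G_s(W_s,\theta).$$
With these masks fixed, $\Gamma$ has no further dependence on $\theta$. Since $s$ is not remembered when $\Gamma\ne0$, we have $|\Gamma|\le T^2q_{s-1}^{t,v}(w)$.

The variable $X_{s-1}$ is at most $\mathbb 1_{A_{s-1}}$ times the likelihood ratio, so Lemma 2 applies to $\varphi$ at time $s-1$. Each term therefore has absolute value at most
$$T^2q^{t,v}_{s-1}(w)\,2^{-n/4}\,\mathbb P(W_{s-1}=w).$$
Because $\sum_vq^{t,v}_{s-1}(w)=1$, summing over the $2^M$ states $v$ costs nothing:
$$\sum_v|e_{s,v}|\le J|\mathcal K|^{\lambda+1}T^22^{-n/4}.$$
Multiply by $2^\lambda=T$ and sum over rounds and patterns. Using $J\le T$, $n=8H\lambda^2$ and $\lambda\ge H\ge25$, the total error is at most
$$T^{3\lambda+5}\,2^{H\lambda(\lambda+1)}\,2^{-2H\lambda^2}\le T^{-2}.\tag{6}$$
It remains to sum $\Phi_\sigma$ over patterns and $v$.

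*Patterns with $|U|<\lambda$.* Here $\sigma=0$. Writing $Z=Z_{0,t}$, these patterns contribute at most
$$\mathbb E_0\Big[\mathbb 1\{(W_t,\theta)\in E\}\sum_{i<\lambda}2^i\binom Zi\Big].$$
If $Z<\lambda$, the inner sum is at most $3^\lambda$. If $Z\ge\lambda$, then $\binom Zi\le\binom Z\lambda\binom\lambda i$, so the inner sum is at most $3^\lambda\binom Z\lambda$. By Lemma 1 and $3^\lambda\le T^2$, the contribution is at most
$$T^2\,\mathbb P_0((W_t,\theta)\in E)+T^{-7}.\tag{7}$$

*Patterns with $|U|=\lambda$.* Here $\Phi_\sigma\le2^\lambda\,\mathbb E[\mathbb 1_{A_\sigma}G_\sigma(W_\sigma,\theta)]$, with the expectation taken under $\mathbb P$. For fixed $\sigma$, the sum of $G_\sigma$ over $v$ and over these patterns is at most $\mathbb E_0[\binom{Z_{\sigma,t}}\lambda\mid W_\sigma,\theta]$. Condition (b) fails on $A_\sigma$, so this is at most $T^{-4}$ there. Summing over $\sigma$ gives a contribution of at most
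$$T\cdot2^\lambda\cdot T^{-4}=T^{-2}.\tag{8}$$

Adding (6), (7) and (8) proves the lemma. ∎

### B.4 Completing the Proof

Apply Lemma 3 with $E$ equal to the set of pairs that are bad at time $t$. By (5), the run first becomes bad at time $t$ with $\mathbb P$-probability at most $5T^{-2}$. The same bound holds at time $0$, where the two laws agree. Hence $\mathbb P(A_{t-1}^c)\le5/T$ for all $t\le T$.

Now let $r\in\mathcal J$. Split $\mathbb E[\mathbb 1_{A_{t-1}}y_t\mathbb 1\{j_t=r\}]$ according to $W_{t-1}=w$ and $\kappa_r=\kappa$. By (3), each term equals
$$\mathbb E_\xi\Big[(-1)^{g_t}\mathbb 1\{j_t=r,\ b_t=\kappa(\xi)\}\sum_z\mathbb P(A_{t-1},W_{t-1}=w,\kappa_r=\kappa,z_r=z)(-1)^{\langle\xi,z\rangle}\Big].$$
Lemma 2 bounds the sum of their absolute values by $|\mathcal K|2^{-n/4}\le1/T$. Therefore $|\mathbb E[y_t\mathbb 1\{j_t=r\}]|\le6/T$. ∎

## Appendix C Proofs of Case Studies

### C.1 Proof of Proposition 1

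Let $\mathcal F_{\rm off}$ be the GOLF confidence set built from the offline data. It contains those $f$ whose empirical squared Bellman loss at each step is within $\beta=O(\log(N_{\rm off}H|\mathcal F|/\delta))$ of the best loss in $\mathcal F_h$ for the same target.

We use the standard guarantee for this set (Jin et al., 2021; see also Tan and Xu, 2024, Lemma 1). Under Assumption 1, with probability $1-\delta/2$, we have $Q^\star\in\mathcal F_{\rm off}$ and $\mathbb E_{\mu_h}[(\delta^f_h)^2]=O(\beta/N_{\rm off})$ for all $f\in\mathcal F_{\rm off}$ and all $h$. On this event, every policy $\pi$ satisfies
$$\mathbb E_{d_h^\pi}[|\delta_h^f|\mathbb 1_{\mathcal X_{\rm off}}]\le\eta:=O\big(\sqrt{C\beta/N_{\rm off}}\big).$$

Put $\alpha=\varepsilon/(8k+4)$. Divide $[0,1]^{\mathcal X_{\rm on}}$ into at most $\lceil1/\alpha\rceil^k\le\Lambda$ boxes of side at most $\alpha$. For each box, the checkpoint stores one $f\in\mathcal F_{\rm off}$ whose restriction to $\mathcal X_{\rm on}$ lies in that box, if there is one.

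Let $f$ be the function stored for the box of $Q^\star$. Define $e_h(s)=\max_a|f_h(s,a)-Q_h^\star(s,a)|$, and let $\tilde\pi$ choose a maximizing action. On $\mathcal X_{\rm on}$ we have $|f_h-Q^\star_h|\le\alpha$. Elsewhere, $|f_h-Q^\star_h|\le|\delta_h^f|+P_he_{h+1}$. Backward induction gives
$$e_h(s)\le\alpha+\mathbb E_{\tilde\pi}\Big[\sum_{h'\ge h}|\delta^f_{h'}|\mathbb 1_{\mathcal X_{\rm off}}\,\Big|\,s_h=s\Big].$$
Following any policy $\pi$ before step $h$ and $\tilde\pi$ afterwards shows that $\mathbb E_\pi[e_h(s_h)]\le\alpha+H\eta$.

On $\mathcal X_{\rm on}$ we also have $\delta^f_h\le\alpha+P_he_{h+1}$, and at most $k$ steps meet $\mathcal X_{\rm on}$. The identity $\max_af_1(s_1,a)-V_1^{\pi_f}(s_1)=\sum_h\mathbb E_{\pi_f}[\delta_h^f]$ now yields
$$V_1^\star(s_1)-V_1^{\pi_f}(s_1)\le(\alpha+H\eta)+H\eta+k(2\alpha+H\eta)=\tfrac\varepsilon4+(k+2)H\eta.$$
This is at most $\varepsilon/2$ for the stated $N_{\rm off}$.

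Online, the learner estimates the values of the stored greedy policies one after another, each to accuracy $\varepsilon/4$, and returns the best. It needs to hold only counters, a running sum of returns rounded to multiples of $\varepsilon/8$, and the best index and estimate so far. Hoeffding's inequality and a union bound give the stated number of episodes. ∎

### C.2 Proof of Corollary 1

For part 1, take $\varepsilon=\delta=1/64$. Use Proposition 1 when $\Lambda\le C$. Otherwise run DISC-GOLF, storing all of its data, and return a uniformly random iterate. Equation (1) and Lemma 5 bound its sample sizes, and hence its storage.

For part 2, apply Theorem 1 with both budgets equal to $S=B+M$. The resulting family is $(O(S^2),12\log(32S))$-covered. It is therefore $(C,k)$-covered when $c$ is small enough. ∎

### C.3 Proof of Proposition 2

Keep the rooms, lobby and probes of Section 4 as steps $2$ and $3$. The keys are now $z_1,\dots,z_J\in\{0,1\}^m$. At step $1$ the agent plays a *guess* $(j,z)$, which leads to room $j$ if $z=z_j$ and to the lobby otherwise. The behavior policy plays $(j,z_j)$ with $j$ uniform, and then continues as before.

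Let $\mathcal F_2$ and $\mathcal F_3$ be the last two classes of Appendix A, each of size $J$. Let $\mathcal F_1$ consist of the functions $\frac34+\frac14\mathbb 1\{a=a_0\}$ over all guesses $a_0$. By (4), every backup to step $1$ has this form with $a_0=(j,z_j)$ for some $j$. Thus Assumption 1 holds, and $\log|\mathcal F|=m+3\log J\le4m$.

A nonzero Bellman error at step $1$ attains its largest absolute value at a correct guess, which has offline probability $1/J$. At step $2$, the errors are supported on action $1$ in the rooms, and each such pair has offline probability $1/(2J)$. At step $3$ they vanish on $\mathcal X_{\rm off}$. Hence $c_{\rm off}\le2J$.

The lower bound is an encoding argument in the style of Gennaro and Trevisan (2000). Fix the random tape and the probe positions, and let $N=\lfloor2^{m/2-4}\rfloor$. Say that $r$ is *solved* if the learner plays $(r,z_r)$ within $N$ episodes when the target is $r$. The checkpoint does not depend on $r$. Run the learner from it for each of $r=1,\dots,J$ in turn, which produces a sequence of $JN$ guesses.

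Suppose at least $q=J/4$ targets are solved. Then the keys are determined by:

1. the checkpoint;
2. the positions of the first $q$ guesses that find a key not found before;
3. the remaining $J-q$ keys.

Indeed, the first two items suffice to answer every guess up to the $q$-th discovery, and simulating the learner then recovers $q$ keys. The fraction of key tuples with this property is therefore at most
$$2^{Jm/16}\binom{JN}{q}2^{-mq}\le2^{Jm/16}\big(4eN2^{-m}\big)^{q}\le2^{-Jm/16}\le\tfrac14.$$
A uniformly random target is thus solved with probability at most $1/2$. By (4), the expected return of each episode is at most $7/8$. ∎

## Appendix D Technical Lemmas

**Lemma 4.** *The code and the mask family of Section 4 exist.*

*Proof.* The Gilbert–Varshamov bound gives at least $2^{(1-h_2(1/4))L}\ge2^{L/6}=J$ words at pairwise distance at least $L/4$, where $h_2$ is the binary entropy.

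Draw $C^\lambda$ independent uniform functions from $\mathbb F_2^n$ to $[K]$. Fix $\lambda$ distinct inputs and their outputs. The number of functions that match has mean $(C/K)^\lambda\ge512^\lambda$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-512^\lambda/3)$. There are at most $(2^nK)^\lambda\le2^{9\lambda^4}$ choices of inputs and outputs, so some family satisfies (2) for $i=\lambda$. The case $i<\lambda$ follows by summing over the outputs at $\lambda-i$ additional inputs. ∎

**Lemma 5.** *If $|\mathcal X_{\rm on}|\le k$, then $c_{\rm on}\le2k(k+1)\ln(1+N_{\rm on})$.*

*Proof.* This is a simple case of the potential argument of Xie et al. (2023). Fix $h$. Let $d_t$ be the restriction of $d_h^{\pi^t}$ to $\mathcal X_{\rm on}$, and put $D_t=1+\sum_{i<t}d_i$. For any function $|\delta|\le1$, Cauchy–Schwarz gives
$$\Big(\sum_xd_t(x)\delta(x)\Big)^2\le\Big(\sum_x\frac{d_t(x)^2}{D_t(x)}\Big)\Big(k+\sum_{i<t}\sum_xd_i(x)\delta(x)^2\Big).$$
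The $t$-th term of $c_{\rm on}$ is therefore at most $(k+1)\sum_xd_t(x)/D_t(x)$. Since $u\le2\ln(1+u)$ on $[0,1]$, the sum $\sum_td_t(x)/D_t(x)$ is at most $2\ln(1+N_{\rm on})$ for each of the at most $k$ pairs $x$. ∎
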